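# Dead or overfit? An exponential gap between weight decay and norm-bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldblum et al. (2020) observed that *norm-bias*, which pulls the parameter norm toward a non-zero target, can outperform weight decay. We ask whether retuning weight decay always closes the gap. For global minimizers of deep ReLU classifiers, it does not. Let $L$ be the depth, $H$ the label entropy, and $I$ the mutual information between input and label. We: (1) prove that norm-bias approaches the Bayes loss with a number of samples independent of $L$; (2) show that weight decay does so with about $(H/I)^L$ samples; (3) show that with fewer than about $(H/I)^{Ld/(d+3)}$ noisy samples in dimension $d$, every weight decay coefficient gives a nearly constant or an overfitted network; (4) find the exact exponential threshold, $(H/I)^{L/4}$, for the test loss with scalar inputs and unpenalized biases.

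## 1 Introduction

In convex learning, a bound on the norm and a penalty on the norm are interchangeable. This intuition is often carried over to neural networks, where generalization bounds constrain the norm and training procedures penalize it.

Goldblum et al. (2020) questioned whether the usual penalty is the best form of $\ell_2$ regularization. They replaced $\|\phi\|^2$ by $\big|\|\phi\|^2-\mu^2\big|$ and improved accuracy on several architectures. Their baselines used published weight decay coefficients, so one may suspect that norm-bias is only an indirect way to choose a better coefficient. We show that it can do something no coefficient can. We examine three issues:

- **Norm-bias:** One explicit value of $\mu$ works for every distribution and every depth $L\ge4$.
- **Weight decay:** Passing any signal through $L$ layers costs a squared norm of about $L$. The coefficient must therefore be $O(1/L)$, or the network dies. Such a coefficient is too weak to prevent overfitting unless the sample is exponentially large in $L$.
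- **Overfitting:** In two settings, we prove that the resulting fit to the noise raises the test loss by a constant.

To our knowledge, these are the first lower bounds exponential in the depth that hold for all weight decay coefficients at once.

## 2 Norm and depth: What does a deep network pay for?

Let $X$ lie in the unit ball of $\mathbb R^d$. Let $Y\in\{1,\dots,K\}$, with every class having positive probability, and put $p_k(x)=\Pr(Y=k\mid X=x)$. We use the cross-entropy $\ell(z,y)=\log\sum_k e^{z_k}-z_y$, which is $\sqrt2$-Lipschitz in $z$. Its population mean is $\mathcal L$, and its mean over $N$ independent samples is $\hat{\mathcal L}$. The best constant predictor has loss $H=H(Y)$, and the Bayes loss is $h=H(Y\mid X)$. We assume $I=H-h>0$.

We study multilayer perceptrons (MLPs)
$$F_\phi(x)=A_L\,\sigma(\cdots\sigma(A_1x+b_1)\cdots)+b_L,$$
where $\sigma$ is the ReLU, $L\ge4$, and all hidden widths are at least $N+1$. Set
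$$\|\phi\|^2=\sum_l\|A_l\|_F^2+\tau\sum_l\|b_l\|^2,\qquad \tau\in\{0,1\}.$$
Results hold for both values of $\tau$ unless stated otherwise. The two objectives are
$$J_{\rm WD}=\hat{\mathcal L}+\lambda\|\phi\|^2,\qquad J_{\rm NB}=\hat{\mathcal L}+\lambda\big|\|\phi\|^2-\mu^2\big|.$$

"Minimizer" means global minimizer. Minimizers exist once every class occurs in the sample. Indeed, on a sublevel set the weights are bounded, and the biases can be made bounded without changing predictions on the ball.

Limits are taken as $N\to\infty$, and the depth and widths may depend on $N$. We write "w.h.p." for "with probability tending to one". Random $o(1)$ terms vanish in probability. Constants $c,C>0$ never depend on $N$, the architecture, or the weight decay coefficient.

**Definition 2.1.** The *gain* of $\phi$ is $\Pi=\prod_l\|A_l\|_F$. Its *size* $s$ is defined by $\|\phi\|^2=Ls^{2/L}$. We call $\phi$ *dead* if $\Pi\le1/L$. The *mass* of a shallow network $\sum_jv_j\sigma(w_j\cdot x+b_j)$ is $\sum_j\|v_j\|\,\|(w_j,b_j)\|$.

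The function $F_\phi$ is $\Pi$-Lipschitz. Also, $\Pi\le s$ by the AM–GM inequality, as in Neyshabur et al. (2015). Hence, when $L\to\infty$,
$$\begin{aligned}\phi\text{ dead}&\ \Longrightarrow\ \mathcal L,\ \hat{\mathcal L}\ge H-o(1),\\ \phi\text{ not dead}&\ \Longrightarrow\ \|\phi\|^2\ge(1-o(1))L.\end{aligned}\tag{1}$$

After this fixed cost, complexity is cheap, because a large scale can be spread over many layers. The same device appears in Timor et al. (2023) and Jacot (2023).

**Lemma 1.** *(a) Let $g:\mathbb R^d\to\mathbb R$ and $D:\mathbb R\to\mathbb R^K$ be shallow networks with at most $N+1$ neurons each and masses at most $M,M'\ge1$. Then some $\phi$ of size $s\le MM'e^{\tau M'^2/2}$ computes $D\circ\sigma\circ g$.*

*(b) For each $\varepsilon>0$ there are shallow networks $g,D$, independent of $N$ and $L$, with $\mathcal L(D\circ\sigma\circ g)\le h+\varepsilon$.*

*Proof.* We pass $\sigma(g)$ through a chain of single neurons. See Appendix A.1. ∎

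Our lower bounds concern the following distributions.

**Definition 2.2.** A distribution is *regular* if $X$ has a density on the cube $[0,d^{-1/2}]^d$ that is bounded above and away from zero, and every $p_k$ is continuous and positive there. For a constant $B$, the inputs are *$B$-rounded* if the cube is split into $\lceil BN^{1/d}\rceil^d$ equal subcubes and every training and test input is replaced by the center of its subcube.

## 3 Norm-bias: Does depth cost samples?

Golowich et al. (2018) proved depth-independent generalization bounds for bias-free networks of bounded gain. We need a version with arbitrary biases.

**Lemma 2.** *Let $P=P_N\ge1$ satisfy $P\sqrt{\min(L,\sqrt N)\log N/N}\to0$. Then $|\hat{\mathcal L}-\mathcal L|=o(1)$, uniformly over all $\phi$ with $\Pi\le P$ and $\hat{\mathcal L}\le\log K$. This also holds for rounded inputs.*

*Proof.* We follow their argument, discretizing one bias per layer. See Appendix A.2. ∎

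**Theorem 1.** *Fix any $\lambda>0$ and set $\mu^2=LN^{1/(4L)}$. For every sequence of depths $L\ge4$, all minimizers of $J_{\rm NB}$ satisfy $\mathcal L\le h+o(1)$. This also holds for rounded inputs.*

*Proof.* Fix $\varepsilon>0$. Lemma 1 gives a network of bounded size with $\hat{\mathcal L}\le h+2\varepsilon$ w.h.p. It computes a fixed Lipschitz function, so rounding changes its loss by $o(1)$. For large $N$ its norm is below $\mu$. Raise the norm to exactly $\mu$ by giving an unused neuron an incoming weight, and do the same for the zero network. This shows that
$$\min J_{\rm NB}\le\min(h+2\varepsilon,\log K).$$
Since $\mu^2\ge L$, every minimizer satisfies
$$\|\phi\|^2\le\mu^2\Big(1+\frac{\log K}{\lambda L}\Big),\qquad\text{so}\qquad \Pi\le s\le K^{1/(2\lambda)}N^{1/8}.$$
Lemma 2 now gives $\mathcal L\le h+2\varepsilon+o(1)$. ∎

Because the sequence of depths is arbitrary, the sample size needed for a given accuracy and confidence is bounded independently of $L$.

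## 4 Weight decay: Is there always a good coefficient?

At fixed depth, tuned weight decay has strong statistical guarantees, for example for the parallel networks of Zhang & Wang (2023). There are also warning signs. In deep linear networks, the minimizer jumps to zero as the coefficient grows (Ziyin et al., 2022). In very deep ReLU networks, minimum-norm fits can underestimate the rank of the target (Jacot, 2023). Neither fact rules out a coefficient that predicts well, and with enough data there is one.

**Theorem 2.** *Let $\rho>H/I$ and $L\to\infty$. Suppose that $N\ge\rho^L$, or that $d=1$ and $N^4\ge\rho^L$. Set $\lambda=\kappa/L$ for a constant $\kappa$ with $h/(\rho-1)<\kappa<I$. Then all minimizers of $J_{\rm WD}$ satisfy $\mathcal L\le h+o(1)$. This also holds for rounded inputs.*

*Proof.* See Appendix A.4. ∎

With less data, a good predictor must compete with a network that memorizes.

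**Lemma 3.** *Let the distribution be regular and let $\eta>0$. W.h.p., some $\phi$ has $\hat{\mathcal L}\le\eta$ and $s^2\le CN^{1+3/d}$. This also holds for $B$-rounded inputs if $B$ is large enough in terms of $\eta$.*

*Proof.* We place a bump at every isolated input. See Appendix A.3. ∎

**Theorem 3.** *Let the distribution be regular, let $1<\rho<H/I$, and suppose $N^{1+3/d}\le\rho^L$. Put $\Delta=H/\rho-I>0$ and fix $\varepsilon>0$. W.h.p., for all $\lambda>0$ simultaneously, every minimizer of $J_{\rm WD}$ is dead or satisfies*
$$\hat{\mathcal L}\le h-\Delta+\varepsilon.$$
*This also holds for $B$-rounded inputs if $B$ is large enough in terms of $\varepsilon$.*

*Proof.* Write $\lambda=\kappa/L$ and take a minimizer that is not dead. By (1), its penalty is at least $\kappa(1-o(1))$. Comparison with $\phi=0$ gives $\kappa\le2\log K$ for large $N$, so the error terms below are uniform in $\lambda$.

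We compare it with two networks. The first has $b_L=(\log\Pr(Y=k))_k$ and all other parameters zero. The second comes from Lemma 3 with $\eta=\varepsilon/2$, and has squared norm at most $L(\rho+o(1))$. Thus
$$\hat{\mathcal L}+\kappa\le H+o(1),\qquad \hat{\mathcal L}+\kappa\le\eta+\kappa\rho+o(1).$$
Add $\rho-1$ times the first inequality to the second. The coefficient $\kappa$ cancels, leaving
$$\rho\hat{\mathcal L}\le(\rho-1)H+\eta+o(1).$$
Finally, $(1-1/\rho)H=h-\Delta$. ∎

As $\lambda$ varies, the training loss therefore skips the interval $(h-\Delta,H)$, which contains the Bayes loss. If $L/\log N\to\infty$, we may take $\rho$ arbitrarily close to $1$. Every minimizer is then dead or has training loss $o(1)$.

**Remark 4.1 (Layerwise tuning and inexact optimization).** When $\tau=0$, separate coefficients $\lambda_l>0$ do not help, since rescaling the layers replaces them by their geometric mean. The proof of Theorem 3 also covers any $\phi$ whose objective is within $o(1)$ of the minimum.

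## 5 Overfitting: Does it reach the test set?

A network could fit the noise using spikes too narrow to affect test inputs. In fixed dimension, this has been excluded for norm-bounded kernel fits (Rakhlin & Zhai, 2019; Haas et al., 2023) and for shallow univariate minimum-norm interpolants (Kornowski et al., 2023; Joshi et al., 2024). We adapt the idea that narrow spikes are expensive to arbitrary depth and arbitrary $\lambda$.

**Theorem 4.** *Let the distribution be regular, let $1<\rho<H/I$, and suppose $N^{1+3/d}\le\rho^L$. Assume one of the following:*

*(a) $d=1$ and $\tau=0$, with no rounding;*

*(b) $d$ and $\tau$ are arbitrary, and the inputs are $B$-rounded for a sufficiently large constant $B$.*

*Then there is $c>0$ such that w.h.p., for all $\lambda>0$ simultaneously, every minimizer of $J_{\rm WD}$ has $\mathcal L\ge h+c$.*

*Proof.* See Appendix A.5. ∎

In case (a), Theorems 2 and 4 match. On every regular distribution, optimally tuned weight decay changes from failure to success at
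$$N=(H/I)^{L/4+o(L)}.$$
Case (b) shows that the dimension-free base $H/I$ in Theorem 2 cannot be lowered, since $d/(d+3)\to1$. Norm-bias succeeds in both cases by Theorem 1.

**Remark 5.1 (Small norms).** This separation is compatible with a preference for small norms. By Lemma 2, the minimizers in Theorem 3 that are not dead have $\Pi>N^{1/5}$. Their norms therefore exceed those of the norm-bias minimizers. Norm-bias wins by reaching a range of norms that weight decay jumps over.

## 6 Conclusion

Norm-bias is more than retuned weight decay. First, its sample requirement does not grow with depth. Second, weight decay needs a sample exponential in the depth, however its coefficient is chosen. Third, the base of the exponential is governed by $H/I$.

For unrounded inputs with $d\ge2$ or penalized biases, we prove overfitting but no lower bound on the test loss. The exact exponent for each $d\ge2$ also remains open. Our results concern global minimizers of plain MLPs, so they do not describe the local minima found by SGD or explain the ResNet experiments of Goldblum et al.

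## A Appendix

### A.1 Proof of Lemma 1

(a) After rescaling each neuron, we can write $g(x)=Ma^\top\sigma(Wx+b)$ and $D(t)=M'U\sigma(ut+b')$, where $a$, $[W\ b]$, $U$ and $[u\ b']$ have Frobenius norm at most $1$. Put $\beta=(MM')^{1/L}\ge1$ and $\theta=M'/\beta^2$. Choose
$$(A_1,b_1)=\beta(W,b),\qquad A_2=\beta a^\top,\qquad A_3=\dots=A_{L-2}=\beta,$$
$$(A_{L-1},b_{L-1})=\beta(u,\theta b'),\qquad A_L=\beta U,$$
and set all other entries to zero. Layer $L-1$ receives $\theta\sigma(g)$, so the output is $D(\sigma(g))$. Moreover,
$$\|\phi\|^2\le L\beta^2+\tau M'^2\le L\beta^2e^{\tau M'^2/L},$$
which is the stated bound on $s$.

(b) Mix $p$ with a small multiple of the uniform distribution and quantize its logarithm. This gives vectors $z_1,\dots,z_J$ and a measurable index $j(x)$ such that $z_{j(x)}$ has loss at most $h+\varepsilon/2$. Let $D$ be piecewise linear with $D(j)=z_j$. Shallow networks are dense in $L^1$ of the law of $X$, and $D\circ\sigma$ is Lipschitz. Any $g$ close enough to $j(\cdot)$ therefore works. ∎

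### A.2 Proof of Lemma 2

Let $\xi_i$ and $\xi_{ik}$ be independent random signs. We use two contraction inequalities.

- Ledoux & Talagrand (1991, eq. 4.20): if $u$ is 1-Lipschitz, $u(0)=0$ and $t>0$, then
$$\mathbb E e^{t\sup_g\sum_i\xi_iu(g(x_i))}\le\mathbb Ee^{t\sup_g\sum_i\xi_ig(x_i)}.$$
- Maurer (2016): if each $u_i:\mathbb R^K\to\mathbb R$ is $\Lambda$-Lipschitz, then
$$\mathbb E\sup_F\sum_i\xi_iu_i(F(x_i))\le\sqrt2\Lambda\,\mathbb E\sup_F\sum_{i,k}\xi_{ik}F_k(x_i).$$

Let $\mathcal G_l$ consist of the functions $G-G(0)$, where $G$ is a scalar $l$-layer MLP with arbitrary widths and biases and all $\|A_j\|_F\le1$. These functions are bounded by $1$ on the ball. Fix the inputs and put $Z_l=\sup_{g\in\mathcal G_l}\sum_i\xi_ig(x_i)$.

**Peeling.** Let $\psi_b(t)=\sigma(t+b)-\sigma(b)$. By homogeneity and Cauchy–Schwarz, every member of $\mathcal G_{l+1}$ has the form $\sum_ja_j\psi_{b_j}\circ g_j$ with $g_j\in\mathcal G_l$ and $\sum_j|a_j|\le1$. Since $|g_j|\le1$, we may take $|b_j|\le1$. Rounding each $b_j$ to a multiple of $1/N$ changes the function by at most $1/N$.

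There are $4N+2$ rounded functions $\pm\psi_b$, so the first contraction inequality gives
$$\mathbb Ee^{tZ_{l+1}}\le(4N+2)e^t\,\mathbb Ee^{tZ_l}.$$
For $Z_1=\|\sum_i\xi_ix_i\|$, the bounded differences inequality gives $\mathbb Ee^{tZ_1}\le e^{t\sqrt N+t^2N/2}$. Hence
$$\log\mathbb Ee^{tZ_l}\le l\log(4N+2)+t(l+\sqrt N)+t^2N/2.\tag{2}$$
Let $q=\lceil\sqrt N\rceil$. If $L\le q$, Jensen's inequality and optimization over $t$ give $\mathbb EZ_L\le C\sqrt{NL\log N}$.

**Large depth.** Suppose $L>q$, and put $\epsilon=N^{-1/4}\sqrt{\log N}$. If the first $q$ matrices all have squared operator norm at most $1-\epsilon^2$, the function is bounded by $e^{-q\epsilon^2/2}\le\epsilon$.

Otherwise, some $A_l$ with $l\le q$ is within $\epsilon$ of its best rank-one approximation. Substitute that approximation, adjusting $b_l$ to preserve the preactivation at $x=0$. The function changes by at most $\epsilon$. It becomes $u\circ g$, where $g\in\mathcal G_l$ and $u$ is 1-Lipschitz on $[-1,1]$ with $u(0)=0$.

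Such functions $u$ have an $\epsilon$-net of size $e^{C/\epsilon}$ within their own class. Thus
$$\mathbb Ee^{tZ_L}\le e^{2t\epsilon N+C/\epsilon}\sum_{l\le q}\mathbb Ee^{tZ_l}.$$
Using (2) with $t=\epsilon$ gives $\mathbb EZ_L\le C\epsilon N$.

**The loss.** W.h.p. each class makes up at least a constant fraction of the sample. If $\hat{\mathcal L}\le\log K$, each class then has an example with loss at most $C$. If also $\Pi\le P$, it follows that $\ell(F(0),k)\le CP$ for all $k$. Subtracting $\max_kF_k(0)$ from all logits, we obtain
$$F_k\in[-CP,CP]+P\,\mathcal G_L\quad\text{for every }k.\tag{3}$$
Over this deterministic class, symmetrization and Maurer's inequality give
$$\mathbb E\sup|\hat{\mathcal L}-\mathcal L|\le CP\big(N^{-1/2}+\mathbb EZ_L/N\big)\to0.$$
The constants depend only on $K$ and the class probabilities, so the proof covers rounded inputs. ∎

### A.3 Proof of Lemma 3

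For a constant $B$, put $\delta=1/(BN^{1/d})$. The number of pairs of unrounded inputs within distance $\delta$ has mean $O(N/B^d)$ and variance $O(N)$. So w.h.p.
$$\#\{(i,j):i\ne j,\ \|x_i-x_j\|\le\delta\}\le C_0N/B^d,\tag{4}$$
with $C_0$ independent of $B$. Call an input *isolated* if it belongs to no such pair. With or without rounding, it lies at distance at least $\delta'=\delta/(2\sqrt d)$ from all other inputs.

Fix a smooth $\psi$ supported in the ball of radius $1/2$, with $\psi(0)=1$. Using the rounded inputs when applicable, set
$$f(x)=\sum_{i\text{ isolated}}y_i\,\psi\big((x-x_i)/\delta'\big).$$
Write $\|f\|_{(j)}^2=\int(1+|\omega|^2)^j|\hat f(\omega)|^2d\omega$. The bumps do not overlap, so $\|f\|_{(j)}^2\le CN\delta^{d-2j}$ for integers $j$. Cauchy–Schwarz extends this to half-integers. In particular,
$$\|f\|_{((d+3)/2)}^2\le CN^{1+3/d}.$$

We convert this into a bound on mass by the embedding of Mao et al. (2024), whose short proof we include. Fourier inversion gives
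$$f(x)=\int_{S^{d-1}}f_w(w\cdot x)\,dw,\qquad f_w(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat f(rw)|r|^{d-1}e^{irt}dr.$$
By Plancherel, $\int\|f_w\|_{(2)}^2dw\le C\|f\|_{((d+3)/2)}^2$. Let $\chi$ be smooth, supported in $(-2,2)$, and equal to $1$ on $[-1,1]$. For $|t|\le1$,
$$f_w(t)=\int_{-2}^2(\chi f_w)''(b)\,\sigma(t-b)\,db.$$
On the unit ball, $f$ is therefore a signed mixture of neurons with total weight at most $C\|f\|_{((d+3)/2)}$. Carathéodory's theorem in $\mathbb R^N$ gives a shallow $g$ with $N+1$ neurons and mass at most $CN^{(1+3/d)/2}$ that agrees with $f$ on the sample.

Take a piecewise linear $D$ with $D(0)=0$ and $D(k)=me_k$. The training loss of $D\circ\sigma\circ g$ is at most $C_0B^{-d}\log K+Ke^{-m}$. This is below $\eta$ for large constants $B$ and $m$. Lemma 1(a) finishes the proof. ∎

### A.4 Proof of Theorem 2

For a continuous piecewise linear $g:\mathbb R\to\mathbb R$ with successive slopes $a_1,\dots,a_J$, let $V(g)$ be the total variation of the sequence $0,a_1,\dots,a_J,0$. Savarese et al. (2019) related slope variation to the norm of two-layer networks. One direction holds at every depth.

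**Lemma 4.** *If $d=1$, every output $F_k$ of $F_\phi$ satisfies $V(F_k)\le2\Pi$.*

*Proof.* We first show $V(\sigma\circ g)\le V(g)$. Subdivide the pieces at the endpoints of the maximal intervals on which $g<0$. Applying $\sigma$ replaces the block of slopes over each such interval by a single $0$.

For a bounded interval, the block begins with a negative slope and ends with a positive one. A zero can thus be inserted in it without changing the variation. For an unbounded interval, the block is next to one of the two added zeros. Deleting the other entries of the block cannot increase the variation.

Now $V$ is a seminorm that vanishes on constants. Let $v_l$ be the vector of its values on the preactivations of layer $l$. Then $\|v_1\|=2\|A_1\|_F$ and $\|v_{l+1}\|\le\|A_{l+1}\|_F\|v_l\|$. ∎

Put $\alpha=1/2$ under the first hypothesis of Theorem 2 and $\alpha=2$ under the second. Thus $N^{2\alpha}\ge\rho^L$ and $L=O(\log N)$. Let $\hat h=-\frac1N\sum_i\log p_{y_i}(x_i)$, evaluated at the unrounded inputs, so that $\hat h=h+o(1)$.

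**Claim.** *For fixed $0<a<\alpha$, all $\phi$ with $\Pi\le P=N^a$ have $\hat{\mathcal L}\ge h-o(1)$.*

We may assume $\hat{\mathcal L}\le\log K$. For $\alpha=1/2$, the claim follows from Lemma 2.

For $\alpha=2$, take $n=\lceil N^b\rceil$ with $a/2<b<1$. By Lemma 4, we can cut $[-1,1]$ into at most $2n$ intervals of length at most $2/n$, inside each of which the slope of $F_k$ varies by at most $2P/n$. Then $F_k$ is within $4P/n^2=o(1)$ of its linear interpolant at the cut points.

This interpolant is $P$-Lipschitz, and by (3) we may take it bounded by $CP$. Recording its knots and values to precision $N^{-3}$ determines it up to $o(1)$. The class therefore has a deterministic $o(1)$-net in the uniform norm, of size $e^{O(n\log N)}=e^{o(N)}$.

For each fixed $G$ in the net, $e^{N(\hat h-\hat{\mathcal L}(G))}$ is a likelihood ratio and has mean at most $1$. Markov's inequality and a union bound prove the claim.

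**The minimizers.** Lemma 1 and $L\to\infty$ show that every minimizer satisfies
$$\hat{\mathcal L}+\kappa s^{2/L}\le h+\kappa+o(1).\tag{5}$$
Since $1+h/\kappa<\rho$, this forces $s\le N^a$ for some fixed $a<\alpha$. The claim and (5) then give $s^{2/L}\le1+o(1)$, so $s\le N^{o(1)}$.

Since $h+\kappa<H$, (1) and (5) show that the minimizer is not dead. Hence $s^{2/L}\ge1-o(1)$, and (5) gives $\hat{\mathcal L}\le h+o(1)$. Also $\hat{\mathcal L}\le J_{\rm WD}(0)=\log K$. Lemma 2 with $P=N^{1/8}$ transfers the bound to $\mathcal L$. ∎

### A.5 Proof of Theorem 4

Dead networks have $\mathcal L\ge H-o(1)$, so consider a minimizer that is not dead. Here $x$ denotes an unrounded input, and $F(x)$ denotes the logits produced from it, after rounding if applicable.

Let $r(x)$ be the distance from $F(x)$ to the line $\log p(x)+\mathbb R\mathbf 1$. The function $z\mapsto\mathrm{KL}(p(x)\,\|\,\mathrm{softmax}\,z)$ is convex and vanishes exactly on that line. By compactness and convexity, for each $a>0$ there is $c_a>0$ with
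$$\mathcal L-h\ge c_a\,\mathbb E\big[r(X)\mathbf 1\{r(X)\ge a\}\big].\tag{6}$$

Theorem 3 with $\varepsilon=\Delta/4$ gives $\hat h-\hat{\mathcal L}\ge\Delta/2$ w.h.p. The $i$th term of this average is at most $\min\{\sqrt2\,r(x_i),\log(1/\gamma)\}$, where $\gamma=\min_{k,x}p_k(x)$. So, for some $c_0>0$ independent of $B$,
$$r(x_i)\ge c_0\quad\text{for at least }c_0N\text{ indices }i.\tag{7}$$

**Case (b).** For large $B$, (4) shows that at least $c_0N/2$ of these inputs are isolated, so they occupy distinct subcubes. Each subcube has probability at least $c/N$. On each of them, $F$ is constant and $\log p$ varies by $o(1)$, so $r\ge c_0/2$. Now apply (6).

**Case (a).** Let $\eta\in(0,\log K]$ be the training loss of the minimizer, and put $m=\log(eK/\eta)\ge1$. None of the probabilistic events below depends on $\eta$.

*Step 1: $\Pi\le CN^2m^2$.* Sort the inputs. By the standard representation of uniform spacings and the density bound, w.h.p. the $j$th gap is at least $cE_j/N$ for all $j$, where the $E_j$ are independent standard exponentials. W.h.p. we also have
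$$\#\{j:E_j<t\}\le2Nt\ \text{ for all }t\ge N^{-1/3},\qquad\sum_jE_j^{-1}\le2N\log N.$$
The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The second follows from the weak law $\sum_jE_j^{-1}/(N\log N)\to1$.

Put $t=\eta/(8\log K)$. If $t\ge N^{-1/3}$, call a gap *short* when $E_j<t$. Otherwise, call no gap short. In the first case, the other gaps satisfy
$$\sum E_j^{-1}\le N+\int_t^1 2Nu\cdot u^{-2}\,du\le CNm.$$
In the second case, the bound $CNm$ holds because $\log N\le3\log(1/t)$.

Let $g$ linearly interpolate the value $0$ at the endpoints of short gaps and the value $y_i$ at all other inputs. Its slope is zero on short gaps, so its absolute slopes sum to at most $CN^2m$. On $[0,1]$, it is therefore a shallow network with at most $N+1$ neurons and mass at most $CN^2m$.

Take $D$ with $D(0)=0$, $D(k)=me_k$ and mass at most $Cm$. The training loss of $D\circ\sigma\circ g$ is at most $4t\log K+Ke^{-m}\le\eta$. By Lemma 1(a) with $\tau=0$, its size is at most $CN^2m^2$. The minimizer cannot have a larger size, which proves the step.

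*Step 2: $r(x_i)\ge c_1m$ for at least $c_1N$ indices.* At least half of the examples have loss at most $2\eta$. For such an example and $k\ne y_i$,
$$F_{y_i}(x_i)-F_k(x_i)\ge-\log(e^{2\eta}-1)\ge m-C.$$
Since $\log p$ is bounded, $r(x_i)\ge(m-C')/\sqrt2$. This proves the step when $m\ge2C'$. For smaller $m$, use (7).

*Step 3: the errors occupy enough space.* Split $[0,1]$ into $N$ equal cells, containing $n_1,\dots,n_N$ inputs. By (4) with $B=1$, we have $\sum_jn_j^2\le CN$. By Cauchy–Schwarz, the inputs from Step 2 meet at least $c_2N$ cells. By Lemma 4 and Step 1, in at least half of those cells the slope of $F$ varies by at most $C_2Nm^2$.

In each such cell, take an input $x_i$ from Step 2. Choose an interval $T$ inside the cell with endpoint $x_i$ and length
$$|T|=\frac{\min\{1/2,\ c_1/(8C_2)\}}{Nm}.$$
On $T$, the function $F$ is within $c_1m/8$ of its one-sided tangent at $x_i$. Subtract $\log p(x_i)$ from the tangent and project orthogonally to $\mathbf 1$. The result is $v+uw$, where $u=|x-x_i|$ and $\|v\|\ge c_1m$.

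The set of $u\ge0$ with $\|v+uw\|<\|v\|/2$, if nonempty, is an interval. It starts no earlier than $\|v\|/(2\|w\|)$ and has length at most $\|v\|/\|w\|$. It thus covers at most two thirds of $T$. On the rest of $T$, uniform continuity of $\log p$ gives
$$r(x)\ge c_1m/2-c_1m/8-o(1)\ge c_1m/4.$$

Summing over cells, $r\ge c_1m/4$ on a set of probability at least $c/m$. Inequality (6) with $a=c_1/4$ gives $\mathcal L-h\ge c$, with a constant independent of $\eta$ and hence of $\lambda$. ∎
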